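# Stackelberg Costs and Thresholds with Horizontal Queues: Partially Informed Followers and Network Topology

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider Stackelberg routing with horizontal queues, where a leader routes a fraction α of the demand and the other players act selfishly. For parallel links and fully informed followers, Jebbari, Krichene, Reilly and Bayen showed that the optimal cost is a step function of α, and asked whether their results extend to other topologies.

We first generalize their theorem to followers who know arbitrary subsets of the links, with a leader who can use every link. On parallel networks and their series compositions (*chains*), we obtain an optimal strategy, the optimal cost, its discontinuities and the Stackelberg threshold. On $N$ parallel links the cost is piecewise affine with at most $\binom N2$ jumps, and this bound is attained.

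We then answer the topological question for acyclic two-terminal networks with fully informed followers. The cost is always a step function if and only if the network is a chain. The threshold is positive on all instances free of Braess's paradox if and only if the network is series-parallel. On series-parallel networks, both the cost and the threshold are NP-hard to approximate. All instances are assumed to admit a Nash equilibrium.

## I. Introduction

### A. Motivation and related work

In a Stackelberg routing game, a leader controls a fraction α of the traffic, called the compliance rate, and uses it to lower the total travel time. A planner needs to know how the best achievable cost depends on α. Of special interest is the *Stackelberg threshold*, the rate at which the cost starts to fall. For parallel links with increasing linear latencies, Roughgarden [12] proved that optimal strategies are NP-hard to compute, and Sharma and Williamson [13] determined the threshold.

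Increasing latencies do not describe a jammed road, where a longer travel time comes with a smaller flow. Krichene, Reilly, Amin and Bayen [9] modeled this effect by the class of latencies with horizontal queues, single-valued in free-flow (HQSF). They proved that a *non-compliant first* (NCF) strategy is optimal on parallel links. Jebbari, Krichene, Reilly and Bayen [7] then showed that the optimal cost is a step function of α and located its jumps. They asked whether these results extend to other topologies, and whether optimal strategies remain simple there.

The closest later work that we know also studies parallel roads. Bıyık et al. [3] allow mixed autonomy and bounded altruism. Toso et al. [15] characterize equilibria, without a leader, in a different model with supply and demand constraints.

This article extends the theorem of [7] and determines the networks on which its conclusion holds.

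1. We let each follower know only a subset of the links, as in Acemoglu et al. [1], while the leader can use all links. Theorem 1 gives the optimal cost and its exact discontinuities on parallel networks, and Corollary 1 extends this to chains. The theorem of [7] is the case of a parallel network in which everyone knows every link.
2. With fully informed followers, chains are the only acyclic networks on which the cost is always a step function. On any other such network, the cost can equal any positive, continuous, non-increasing function on any compact subinterval of $(0,1/2)$ (Theorem 2).
3. With fully informed followers, the first step of the cost survives on series-parallel networks, provided that deleting links cannot improve the best Nash equilibrium. This fails on every other acyclic network (Theorem 3).
4. On series-parallel networks, it is NP-hard to approximate the cost within any constant factor, or to distinguish a threshold near 0 from one near 1 (Theorem 4).

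The construction behind Theorem 1 adapts the ascending auctions of Demange, Gale and Sotomayor [4] and Ausubel [2], with latencies in the role of prices. Eickhoff et al. [6] give a minimum-cut version of such auctions and prove monotonicity in the demand. In our setting the supply shrinks as the price rises, and the leader's flow must also be placed. The form of our topological results follows Milchtaich [11].

### B. Organization of the article

Section II sets up the model. Section III constructs the least equilibrium latencies on parallel networks. These yield the optimal cost in Section IV and the threshold in Section V. Section VI treats general topologies, and Section VII gives examples.

## II. Definitions and previous results

### A. Networks with horizontal queues

A *network* $G$ is a finite acyclic directed multigraph with an origin $o$, a destination $d$ and links $[N]=\{1,\dots,N\}$. A *route* is a directed path from $o$ to $d$, and every link lies on a route.

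The network is *parallel* if all links join $o$ to $d$. It is a *chain* if it is a series composition of parallel networks, called its *stages*. It is *series-parallel* if it is built from single links by series and parallel compositions.

Link $n$ has a capacity $x_n^{\max}>0$, a free-flow latency $a_n>0$ and a delay function $q_n$. The latter is a continuous, strictly decreasing bijection from $(0,x_n^{\max})$ onto $(0,\infty)$. The link is in one of two states:

- *free-flow*, with flow $x_n\in[0,x_n^{\max}]$ and latency $L_n=a_n$;
- *congested*, with flow $x_n\in(0,x_n^{\max})$ and latency $L_n=a_n+q_n(x_n)$.

This is the HQSF class of [9]. We allow ties among the $a_n$. The latency of a route is the sum of the latencies of its links.

Define $\hat x_n(a_n)=x_n^{\max}$, and $\hat x_n(L)=q_n^{-1}(L-a_n)$ for $L>a_n$. The function $\hat x_n$ is positive and decreasing. In either state $x_n\le \hat x_n(L_n)$, with equality under congestion.

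A latency is *triangular* if it comes from a triangular fundamental diagram. This means that, for some $\kappa_n>a_n$,

$$q_n(x)=\kappa_n\Big(\frac{x_n^{\max}}{x}-1\Big),\qquad \hat x_n(L)=\frac{\kappa_n x_n^{\max}}{L-a_n+\kappa_n}.$$

### B. Stackelberg routing game

The total demand is $r>0$. The *type* of a follower is the set $S\subseteq[N]$ of links that the follower knows, and it contains at least one route. A share $p_S$ of the followers has type $S$, where $\sum_S p_S=1$. The followers are *fully informed* if $p_{[N]}=1$. Compliant players receive their routes from the leader and can be sent anywhere.

*Definition 1: Equilibrium*

An equilibrium at rate $\alpha\in[0,1)$ consists of a compliant route flow of value $\alpha r$, a route flow of value $(1-\alpha)rp_S$ for each type $S$, and a state for each link, such that:

- the total flow $x_n$ on each link is admissible for its state;
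- type $S$ uses only routes of minimum latency among the routes contained in $S$.

Its cost is $\sum_n x_nL_n$. A *Nash equilibrium* is an equilibrium at rate 0.

An *instance* consists of a network, latencies, a demand and type shares for which a Nash equilibrium exists.

*Definition 2: Optimal cost and threshold*

The optimal Stackelberg cost $C^\star(\alpha)$ is the infimum of the costs of equilibria at rate α. The Stackelberg threshold is

$$\alpha^\star=\inf\big(\{\alpha: C^\star(\alpha)<C^\star(0)\}\cup\{1\}\big).$$

Thus, as in [7], [9], the followers are assumed to settle in the best equilibrium available. Relabeling the same fraction of every type as compliant preserves an equilibrium. Hence equilibria exist at every rate, and $C^\star$ is non-increasing.

The main theorem of [7] concerns parallel networks with fully informed followers and $a_1<\dots<a_N$. Let

$$r^{\rm NE}(k)=\max_{j\le k}\sum_{n\le j}\hat x_n(a_j).$$

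That theorem states that $C^\star$ is piecewise constant, gives its values, and shows that it jumps exactly at the points $1-r^{\rm NE}(k)/r$ with $r^{\rm NE}(k)<r$.

## III. Least equilibrium latencies on parallel networks

In this section the network is parallel, and $u=(1-\alpha)r$ denotes the mass of the followers. Let $\lambda_1<\dots<\lambda_K$ be the distinct free-flow latencies, and set $\lambda_{K+1}=\infty$. Define

$$F_k=\{n:a_n>\lambda_k\},\qquad \pi(B)=\sum_{S\subseteq B}p_S .$$

The function π is non-decreasing and supermodular, because each indicator $B\mapsto \mathbf 1[S\subseteq B]$ is.

*Definition 3: Level sets*

Let $A_0(u)=[N]$. For $k=1,\dots,K$, let $A_k(u)$ be the smallest maximizer of the excess demand

$$\Delta_k(B)=u\,\pi(B)-\sum_{n\in B\setminus F_k}\hat x_n(\lambda_k)\qquad\text{over } F_k\subseteq B\subseteq A_{k-1}(u).$$

By supermodularity, the maximizers are closed under intersection, so the smallest one exists. We omit the argument $u$ when it is clear. The definition gives

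$$u\big(\pi(A_k)-\pi(A_k\setminus W)\big)>\sum_{n\in W}\hat x_n(\lambda_k)\qquad\text{for }\emptyset\ne W\subseteq A_k\setminus F_k, \tag{1}$$

$$u\big(\pi(A_k\cup W)-\pi(A_k)\big)\le\sum_{n\in W}\hat x_n(\lambda_k)\qquad\text{for } W\subseteq A_{k-1}\setminus A_k. \tag{2}$$

### A. Properties at a fixed compliance rate

*Proposition 1:* In every equilibrium at rate α, we have $L_n\ge\lambda_{k+1}$ for all $n\in A_k$ and $0\le k\le K$. In particular, $A_K=\emptyset$.

*Proof:* We use induction on $k$. The case $k=0$ is clear. For $k\geq1$, suppose that $W=\{n\in A_k:L_n<\lambda_{k+1}\}$ is nonempty. This set is disjoint from $F_k$.

Every type contained in $A_k$ that meets $W$ sends all its flow to $W$. These types have mass $u(\pi(A_k)-\pi(A_k\setminus W))$. By induction, $L_n\ge\lambda_k$ on $W$, so $W$ carries at most $\sum_{n\in W}\hat x_n(\lambda_k)$. This contradicts (1).

Finally, an equilibrium exists and its latencies are finite, so $A_K=\emptyset$. ∎

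When $A_K=\emptyset$, the sets $E_k=A_{k-1}\setminus A_k$ partition the links. We then define

$$L_n^*(u)=\lambda_k\quad(n\in E_k),\qquad U_k(u)=\sum_{n\notin A_k}\hat x_n(L_n^*).$$

Since $E_k\cap F_k=\emptyset$, we have $L_n^*\ge a_n$. Proposition 1 says that $L_n\ge L_n^*$ whatever the leader does. The followers alone can attain all these bounds at once.

*Proposition 2:* If $A_K(u)=\emptyset$, then followers of mass $u$, with no compliant flow, have an equilibrium $\boldsymbol t$ with latencies $L_n^*$. It satisfies $\sum_{n\in A_k}t_n=u\pi(A_k)$ for every $k$.

*Proof:* Say that type $S$ has level $k$ if $S\subseteq A_{k-1}$ and $S\not\subseteq A_k$. Under $L^*$, its best links are those of $S\cap E_k$. For each $k$, we must assign the types of level $k$ to these links, within the capacities $\hat x_n(\lambda_k)$. We must also saturate every link of $E_k'=\{n\in E_k:a_n<\lambda_k\}$, since these links are congested.

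For $W\subseteq E_k$, the types of level $k$ with $S\cap E_k\subseteq W$ have mass $u(\pi(A_k\cup W)-\pi(A_k))$. By (2) and the max-flow min-cut theorem, a maximum flow in this bipartite assignment problem assigns all followers of level $k$.

The set $E_1'$ is empty. For $k\ge2$ and $W\subseteq E_k'$, we have $W\subseteq A_{k-1}\setminus F_{k-1}$. By (1) at index $k-1$, the types of level $k$ that meet $W$ have mass

$$u\big(\pi(A_{k-1})-\pi(A_{k-1}\setminus W)\big)\ge\sum_{n\in W}\hat x_n(\lambda_{k-1})\ge\sum_{n\in W}\hat x_n(\lambda_k).$$

By max-flow min-cut again, some partial assignment saturates $E_k'$.

As in the Mendelsohn–Dulmage theorem [10], the two requirements can be met together. Augment the partial assignment to a maximum flow along shortest augmenting paths. No augmentation lowers the load of a link, so $E_k'$ stays saturated.

In the resulting equilibrium, a type uses links of $A_k$ exactly when it is contained in $A_k$. ∎

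### B. Dependence on the compliance rate

The next proposition is a monotonicity argument in the style of Topkis [14].

*Proposition 3:* If $u'\le u$, then $A_k(u')\subseteq A_k(u)$ for all $k$.

*Proof:* Assume the inclusion at index $k-1$. Put $A=A_k(u)$, $A'=A_k(u')$ and $W=A'\setminus A$. If $W\neq\emptyset$, then (1) at $u'$, supermodularity and (2) at $u$ give

$$\sum_{n\in W}\hat x_n(\lambda_k)<u'\big(\pi(A')-\pi(A\cap A')\big)\le u\big(\pi(A\cup A')-\pi(A)\big)\le\sum_{n\in W}\hat x_n(\lambda_k),$$

a contradiction. ∎

*Definition 4: Critical demand*

With $A_k=A_k(u)$, let

$$\rho(u)=\max_{1\le k\le K}\ \max_{\emptyset\ne W\subseteq A_k\setminus F_k}\ \frac{\sum_{n\in W}\hat x_n(\lambda_k)}{\pi(A_k)-\pi(A_k\setminus W)}, \tag{3}$$

where an empty maximum is 0. By (1), the denominators are positive and $\rho(u)<u$.

*Lemma 1:* Let $0<u'\le u$. Then $A_k(u')=A_k(u)$ for all $k$ if and only if $u'>\rho(u)$.

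*Proof:* If the sets agree, then $\rho(u)=\rho(u')<u'$.

Otherwise, let $k$ be the first index at which they differ, and put $W=A_k(u)\setminus A_k(u')$. By Proposition 3, $W$ is nonempty and $A_k(u')=A_k(u)\setminus W$. Also $W\subseteq A_{k-1}(u')\setminus A_k(u')$. Inequality (2) at $u'$ now says that $u'$ is at most the ratio associated with $(k,W)$ in (3). ∎

## IV. The cost of Stackelberg equilibria

We extend the NCF strategy of [9] as follows.

*Definition 5: NCF strategy with partially informed followers*

Place the followers as in Proposition 2. Then assign the compliant flow to the residual capacities $\hat x_n(L_n^*)-t_n$, filling the links in order of increasing $L_n^*$.

The order is that of $L_n^*$, which can differ from the order of the free-flow latencies.

To describe the cost, set $u_0=r$, and $u_{j+1}=\rho(u_j)$ as long as $u_j>0$. Whenever $u_{j+1}>0$, Proposition 3 and Lemma 1 show that the integer $\sum_{k=1}^{K-1}|A_k\setminus F_k|$ is strictly smaller at $u_{j+1}$ than at $u_j$. This integer is at most

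$$\sum_{k=1}^{K-1}(N-|F_k|)\le 1+2+\dots+(N-1),$$

because the summands on the left are distinct integers in $[1,N-1]$. The sequence therefore ends with $u_J>u_{J+1}=0$ for some $J\le\binom N2$. Put

$$\alpha_j=1-u_j/r,\qquad I_j=[\alpha_j,\alpha_{j+1}).$$

The intervals $I_0,\dots,I_J$ partition $[0,1)$.

*Theorem 1: Optimal Stackelberg cost*

Consider an instance on $N$ parallel links, with arbitrary type shares.

(i) At every rate, the NCF strategy induces an equilibrium that minimizes $\sum_n x_n\psi(L_n)$ simultaneously for all non-decreasing functions ψ. In particular, it is optimal.

(ii) For $\alpha\in I_j$,

$$C^\star(\alpha)=\lambda_1r+\sum_{k=1}^{K-1}(\lambda_{k+1}-\lambda_k)\max\Big\{(1-\alpha)\,r\,\pi\big(A_k(u_j)\big),\ r-U_k(u_j)\Big\}. \tag{4}$$

Thus $C^\star$ is convex and piecewise affine on each $I_j$.

(iii) The discontinuities of $C^\star$ are exactly $\alpha_1,\dots,\alpha_J$.

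(iv) We have $J\le\binom N2$. For every $N\ge2$, equality holds on some instance with triangular latencies.

*Proof:* (i) Fix α and let $u=(1-\alpha)r$. By Proposition 1, every equilibrium satisfies $L_n\ge L_n^*$, and hence $x_n\le\hat x_n(L_n^*)$. The links outside $A_k$ therefore carry at most $U_k$. Moreover, the types contained in $A_k$ must use $A_k$. It follows that

$$\sum_{n\in A_k}x_n\ge T_k:=\max\{u\pi(A_k),\,r-U_k\}.$$

Taking $k=K$ shows that $r\le U_K$. For non-decreasing ψ, we obtain

$$\sum_nx_n\psi(L_n)\ge\sum_nx_n\psi(L_n^*)\ge\psi(\lambda_1)r+\sum_{k=1}^{K-1}\big(\psi(\lambda_{k+1})-\psi(\lambda_k)\big)T_k. \tag{5}$$

Since $r\le U_K$, the NCF strategy places all the compliant flow. Congested links have no residual capacity, so the latencies remain $L^*$ and the followers remain in equilibrium.

The links outside $A_k$ are filled before those of $A_k$. They therefore carry $\min\{U_k,\ u(1-\pi(A_k))+\alpha r\}$, and $A_k$ carries exactly $T_k$. Both inequalities in (5) are thus equalities for the NCF strategy.

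(ii) If $\alpha\in I_j$, then $\rho(u_j)<u\le u_j$. By Lemma 1, the level sets at $u$ are those at $u_j$. Now take $\psi(L)=L$ in (5).

(iii) By (4), discontinuities can occur only at $\alpha_1,\dots,\alpha_J$. Fix $1\le j\le J$. Write $A_k,U_k$ for the quantities at $u_j$, and $A_k',U_k'$ for those at $u_{j-1}$. The $k$-th maximum in $C^\star(\alpha_j)$, and the one in the left limit at $\alpha_j$, are respectively

$$\max\{u_j\pi(A_k),\,r-U_k\}\quad\text{and}\quad\max\{u_j\pi(A_k'),\,r-U_k'\}.$$

Proposition 3 gives $A_k\subseteq A_k'$ for all $k$, and hence $L_n^*(u_j)\le L_n^*(u_{j-1})$ for all $n$. Therefore $\pi(A_k)\le\pi(A_k')$ and $U_k\ge U_k'$.

By Lemma 1, $A_k\ne A_k'$ for some $1\le k<K$. For this $k$ we have $U_k>U_k'$, because $U_k$ contains additional positive terms. We also have $\pi(A_k)<\pi(A_k')$, by (1) at $u_{j-1}$ with $W=A_k'\setminus A_k$. Since $u_j>0$, the left limit strictly exceeds $C^\star(\alpha_j)$.

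(iv) The upper bound was proved before the theorem. For equality, let $a_n=n$. For $i<N$, let $\hat x_i(L)=(2N)^i/(L+N)$. Give link $N$ any triangular latency with capacity $r$. For each pair $i<i'\le N$, give the type $\{i,i'\}\cup\{N\}$ the share $1/\binom N2$. Put $y=u/\binom N2$.

For $k<N$ and $B\supseteq F_k$, we have $u\pi(B)=y\binom{|B|}2$. Among such sets of a given size, $\Delta_k$ is uniquely maximized by one of the form $F_k\cup\{1,\dots,i\}$. Passing from $i-1$ to $i$ changes $\Delta_k$ by a quantity with the sign of $y-\theta_{ik}$, where

$$\theta_{ik}=\frac{(2N)^i}{(N+k)(N-k+i-1)},\qquad 1\le i\le k<N.$$

The denominator strictly decreases in $k$ and lies strictly between $N$ and $2N^2$. Hence $\theta_{ik}$ strictly increases in the lexicographic order of $(i,k)$.

The smallest maximizer over all $B\supseteq F_k$ is therefore $F_k\cup\{i\le k:\theta_{ik}<y\}$. These sets decrease with $k$, so they are the sets $A_k(u)$. Also $A_N(u)=\emptyset$ for $u\le r$, because every type contains link $N$, whose capacity is $r$. A Nash equilibrium thus exists by Proposition 2.

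If $r>\binom N2\max\theta_{ik}$, the level sets change at $\binom N2$ distinct values of $u\in(0,r)$. By Lemma 1, $J=\binom N2$. ∎

*Remark 1:* Suppose that the followers are fully informed. Then $\pi(B)=0$ unless $B=[N]$, so each $A_k$ equals $[N]$ or $F_k$. The corresponding maximum in (4) equals $r$ or $\max\{0,r-U_k\}$, and $C^\star$ is constant on each $I_j$. With distinct free-flow latencies, $A_k(u)=[N]$ exactly when $u>r^{\rm NE}(k)$. This recovers the theorem of [7].

*Remark 2:* Suppose that the types are listed explicitly, and that $r$, the $\lambda_k$, the shares and the numbers $\hat x_n(\lambda_k)$ are given rationals. Then the whole function $C^\star$ can be computed in polynomial time.

To find $A_k$, give each type $S\subseteq A_{k-1}$ the supply $up_S$, join it to the links of $S\setminus F_k$ by arcs of infinite capacity, and give these links the capacities $\hat x_n(\lambda_k)$. The set $A_k\setminus F_k$ consists of the links on the source side of the smallest minimum cut.

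By max-flow min-cut, the inner maximum in (3) is the least $u'$ for which the types $S\subseteq A_k$, with supplies $u'p_S$, can saturate $A_k\setminus F_k$. This is a linear program.

*Corollary 1:* On a chain with arbitrary type shares, $C^\star$ is the sum of the functions (4) of the stages, where each type is replaced by its intersection with the stage. Its set of discontinuities is the union of those of the stages. With fully informed followers, it is a step function.

*Proof:* A route is shortest within $S$ exactly when it uses a best link of $S$ in every stage. An equilibrium therefore restricts to an equilibrium of each stage.

Conversely, equilibria of the stages combine into an equilibrium of the chain: let each type, and the compliant flow, split independently in each stage in the prescribed proportions. Costs add. The summands are non-increasing, so their jumps cannot cancel. The last statement follows from Remark 1. ∎

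## V. Stackelberg threshold

*Proposition 4:* On a parallel network, $\alpha^\star=0$ if

$$r\,\pi(A_k(r))>\max\{0,\ r-U_k(r)\}\quad\text{for some }1\le k<K. \tag{6}$$

Otherwise $\alpha^\star=1-\rho(r)/r$. On a chain, the threshold is the minimum of the thresholds of the stages.

*Proof:* All terms of (4) are non-increasing on $I_0$. Under (6), the $k$-th term strictly decreases near $\alpha=0$.

If (6) fails, every term is constant on $I_0$. Then either $J=0$ and $\alpha^\star=1=1-\rho(r)/r$, or the cost drops at $\alpha_1=1-\rho(r)/r$ by Theorem 1(iii). The statement for chains follows from Corollary 1. ∎

## VI. General topologies

Throughout this section the followers are fully informed. They all experience the minimum route latency, denoted by $L$. The cost of an equilibrium is at least $rL$, with equality at a Nash equilibrium. We write $L(P)$ for the latency of route $P$.

### A. Networks on which the cost is a step function

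*Lemma 2:* If $G$ is not a chain, it has routes $P,Q$ such that $P\cup Q$ contains no other route, $|P\setminus Q|\ge2$ and $|Q\setminus P|\ge1$.

*Proof:* If all routes had the same vertex sequence, $G$ would be a chain. Take two routes with different vertex sequences, and let $v$ be the last vertex of their common initial sequence. Follow the second route from $v$ until it first meets the first route again, at a vertex $v'$.

The two segments from $v$ to $v'$ are internally disjoint. They are not both single links, by the choice of $v$. Complete each segment with the parts of the first route before $v$ and after $v'$. ∎

*Theorem 2: Topologies with a piecewise constant cost*

The function $C^\star$ is a step function for every instance on $G$ with fully informed followers if and only if $G$ is a chain.

More precisely, suppose that $G$ is not a chain. Let $0<\beta<\gamma<1/2$, and let $f:[\beta,\gamma]\to(0,\infty)$ be continuous and non-increasing. Then some such instance on $G$ has $C^\star=f$ on $[\beta,\gamma]$.

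*Proof:* By Corollary 1, it suffices to prove the second statement.

*Construction.* Let $r=1$, and extend $f$ continuously by constants to $(0,1]$. Put $\bar f=f(\beta)$, and fix τ with $0<2\tau<f(\gamma)$. The function

$$\Lambda(x)=2\tau+\frac{f(x)-2\tau}{x},\qquad 0<x\le1,$$

is continuous, strictly decreasing and greater than $2\tau$. It tends to infinity at 0 and satisfies

$$x\Lambda(x)+2\tau(1-x)=f(x). \tag{7}$$

Since $\Lambda(\beta)>\bar f$, we can choose $0<\eta\le\beta/4$ with $\Lambda(\beta+\eta)>\bar f$.

Take $P,Q$ from Lemma 2, distinct links $b,e\in P\setminus Q$, and a link $g\in Q\setminus P$. Choose positive free-flow latencies that sum to τ on $P$ and to $2\tau$ on $Q$. Choose the remaining data subject to the following conditions.

- Link $b$ has capacity 2, and $q_b=\Lambda-\tau$ on $(0,1]$.
- Link $e$ has capacity γ, and $q_e(\beta/4)<\tau$.
- Link $g$ has capacity $1-\beta/2$, and $q_g(1-\beta)=\Lambda(\beta)-2\tau$.
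- The other links of $P\cup Q$, called *neutral*, have capacity 2 and $q_n(1)>4\bar f/\beta$.
- The links outside $P\cup Q$ have $a_n>\Lambda(\beta)$ and total capacity at most η.

Send β along $P$ and $1-\beta$ along $Q$, with only $b$ and $g$ congested. Both routes have latency $\Lambda(\beta)$ and all others are longer, so a Nash equilibrium exists.

*Upper bound.* Let $\alpha\in[\beta,\gamma]$. Send the compliant flow along $P$ and the followers along $Q$, with only $b$ congested. This is an equilibrium, and its cost is $f(\alpha)$ by (7).

*Lower bound.* Suppose that an equilibrium at rate α costs less than $f(\alpha)$. Then $L<\bar f$, so the followers use only $P$ and $Q$. Their mass $1-\alpha$ exceeds the capacity of $e$, so some of them use $Q$. Hence

$$L(P)\ge L=L(Q)\ge2\tau.$$

The routes other than $P$ and $Q$ carry at most η in total, so $P$ carries at least $\beta/2-\eta\ge\beta/4$. No neutral link is congested: on $Q$ this would give $L>\bar f$, and on $P$ it would give a cost above $\bar f$. The delay on $e$ is less than τ. Therefore $b$ is congested, and $L(P)\ge\Lambda(x_b)>2\tau$.

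Suppose that some followers use $P$. Then $L(Q)=L(P)>2\tau$, so $g$ is congested. From $\Lambda(x_b)\le L<\bar f$ we get $x_b>\beta+\eta$. From $2\tau+q_g(x_g)=L<\Lambda(\beta)$ we get $x_g>1-\beta$. But only routes other than $P$ and $Q$ can contain both $b$ and $g$, so $x_b+x_g\le1+\eta$. This is a contradiction.

Thus all followers use $Q$, and $x_b\le\alpha$. Every route through $b$ has latency at least $\tau+q_b(x_b)=\Lambda(x_b)$, and every other route has latency at least $2\tau$. By (7), the cost is at least $f(x_b)\ge f(\alpha)$, again a contradiction. ∎

### B. Networks on which the threshold is positive

*Definition 6: Braess-free instance*

An instance is Braess-free if no network obtained from it by deleting links has a Nash equilibrium of demand $r$ with cost less than $C^\star(0)$.

Instances on parallel networks are Braess-free. Indeed, by Section III, their best Nash latency is the least $\lambda_k$ with $\sum_{n\notin F_k}\hat x_n(\lambda_k)\ge r$, and deleting links cannot increase these sums.

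We use two known facts.

**(F1)** Let $\boldsymbol x,\boldsymbol x'$ be flows in a series-parallel network. If the value of $\boldsymbol x$ is positive and at least that of $\boldsymbol x'$, then some route has $x_n>0$ and $x_n\ge x_n'$ on all its links [11]. This follows by induction, since the hypothesis passes to both parts of a series composition and to at least one part of a parallel composition.

**(F2)** An acyclic two-terminal network that is not series-parallel contains a subdivided Wheatstone network [5], [16]. That is, it contains distinct vertices $v_1,\dots,v_4$ and internally disjoint directed paths $v_1v_2$, $v_1v_3$, $v_2v_3$, $v_2v_4$, $v_3v_4$.

*Theorem 3: Topologies with a positive threshold*

Every Braess-free instance on $G$ with fully informed followers has $\alpha^\star>0$ if and only if $G$ is series-parallel. When $G$ is not series-parallel, there is a counterexample with triangular latencies.

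*Proof:* Let $G$ be series-parallel, and suppose that a Braess-free instance has $\alpha^\star=0$. Then there are equilibria at rates $\alpha^i\to0$, with link flows $\boldsymbol x^i$, whose minimum route latencies satisfy $rL^i<C^\star(0)$. After passing to a subsequence, the link states do not depend on $i$ and the route flows converge. Let $\boldsymbol x$ be the limiting link flow.

Delete the congested links with $x_n=0$. On every remaining link, the latency $L_n^i$ converges to a value $L_n$ that is admissible for $x_n$. Here a congested link whose flow tends to capacity is declared to be in free-flow in the limit.

A route with positive limiting flow contains no deleted link. For large $i$ it carries followers, and so it is shortest. The limit is therefore a Nash equilibrium of the remaining network. Since the instance is Braess-free, its latency $L$ satisfies $rL\ge C^\star(0)$.

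Fix $i$ so large that $x_n^i>\alpha^ir$ whenever $x_n>0$. By (F1), some route $P$ has $x_n>0$ and $x_n\ge x_n^i$ on all its links. Since delays decrease with flow, $L_n^i\ge L_n$ along $P$.

Each link of $P$ carries followers, both in the $i$-th equilibrium and in the limit. A route whose links all lie on shortest routes is itself shortest. Hence

$$L^i=\sum_{n\in P}L_n^i\ge\sum_{n\in P}L_n=L\ge C^\star(0)/r,$$

a contradiction.

Conversely, suppose that $G$ is not series-parallel. Extend the subgraph in (F2) by paths from $o$ to $v_1$ and from $v_4$ to $d$. By acyclicity, the resulting subnetwork has exactly three routes:

- $P$, through $v_1,v_2,v_4$;
- $Q$, through $v_1,v_3,v_4$;
- $R$, through $v_1,v_2,v_3,v_4$.

Choose positive free-flow latencies that sum to 2, 6 and 7 on $P$, $Q$ and $R$ respectively. Pick links $b$ on $v_1v_2$, $e$ on $v_2v_4$ and $g$ on $v_3v_4$, with triangular parameters

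$$(x_b^{\max},\kappa_b)=(8,12),\quad (x_e^{\max},\kappa_e)=(4,2),\quad (x_g^{\max},\kappa_g)=(8,24). \tag{8}$$

Let $r=10$. Give the other links of the subnetwork the parameters $(20,15)$, so that their delay is at least 15 whenever they are congested. Give all remaining links triangular latencies with $a_n>14$.

Sending 4 along $P$ and 6 along $Q$, with only $b$ and $g$ congested, is a Nash equilibrium of latency 14.

Suppose that there is a Nash equilibrium with $L<14$, possibly after deleting links. It uses only $P,Q,R$, and only $b,e,g$ can be congested. The capacities of $g$ and $b$ force $P$ and $Q$ each to carry at least 2. Route $R$ is absent or longer than $Q$, so it is unused. Thus $x_b=x_e\in[2,4]$, and the delay on $e$ is at most 2. Since $L(P)=L(Q)\ge6$, link $b$ is congested. Then $L(P)\ge2+q_b(4)=14$, a contradiction. The instance is therefore Braess-free, with $C^\star(0)=140$.

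Now take $L$ slightly below 14, and define $\delta,\delta'>0$ by

$$4+\delta=\frac{96}{L+10},\qquad 6+\delta'=\frac{192}{L+18}.$$

Send followers of mass $4-\delta'$ along $P$ and $6-\delta$ along $Q$. Send compliant flow $\delta+\delta'$ along $R$. With only $b$ and $g$ congested, $P$ and $Q$ have latency $L$ and all other routes are longer. The cost is

$$2(4-\delta')+6(6-\delta)+7(\delta+\delta')+(48-12\delta)+(48-24\delta')=140-11\delta-19\delta'.$$

As $L\uparrow14$, the compliant flow tends to 0. Hence $\alpha^\star=0$. ∎

### C. Complexity on series-parallel networks

*Theorem 4: Hardness of approximation*

Fix a rational $\bar\alpha\in[0,1)$ and $0<\varepsilon<1/2$. For instances on series-parallel networks with fully informed followers and rational triangular latencies, it is NP-hard

(i) to approximate $C^\star(\bar\alpha)$ within any constant factor;

(ii) to distinguish $\alpha^\star\le\varepsilon$ from $\alpha^\star\ge1-\varepsilon$.

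*Proof:* We reduce from Subset Sum [8]: given positive integers $z_1,\dots,z_\nu$ and $Z\le\sum_iz_i$, decide whether some subset of the $z_i$ sums to $Z$. Fix an integer $Y\ge4$ and put

$$D=\nu+Z,\qquad r=\frac{Y+1}{1-\bar\alpha},\qquad M=Y(2D+1)r+\sum_i(1+z_i).$$

Every link has $\kappa_n=a_n+1$, so it is specified by the pair $(a_n,x_n^{\max})$. Let $H$ be a chain whose $i$-th stage consists of the two links $(1,1)$ and $(1+z_i,\ z_i/(2+z_i))$. In parallel with $H$, place the links

$$g=(D,Y),\qquad g'=(2D+1,\bar\alpha r),\qquad h=(M,r),$$

omitting $g'$ if $\bar\alpha=0$.

Let $\mu_i$ be the smaller of the two latencies in stage $i$. The links attaining it carry at most $2/(\mu_i+1)$ if $\mu_i<1+z_i$, and at most $(2+z_i)/(\mu_i+1)$ otherwise. Thus at most one unit of followers crosses $H$, and exactly one unit can do so only if every $\mu_i\in\{1,1+z_i\}$. Conversely, each of these two values is the latency of a Nash equilibrium of the stage with unit flow.

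A Nash equilibrium of the whole network exists. Choose $y\in(0,1)$ so that the numbers $\mu_i=(2+z_i)/y-1$ sum to $M$. Congest both links of stage $i$ at latency $\mu_i$, so that $H$ carries $y$. Congest $g$ and $g'$ at latency $M$, and send the remaining flow along $h$.

(i) At rate $\bar\alpha$, the followers have mass $Y+1$. Suppose that a subset sums to $Z$. Send one unit of followers through $H$, with $\mu_i=1+z_i$ on the subset and $\mu_i=1$ elsewhere. Send the other followers along $g$ and the compliant flow along $g'$. This is an equilibrium with $L=D$, and its cost is at most $(2D+1)r$.

Suppose that no subset sums to $Z$, and consider any equilibrium at rate $\bar\alpha$. If $L<2D+1$, all followers use $H$ or $g$. Then $H$ carries exactly one unit of them and $g$ carries exactly $Y$. So $g$ is in free-flow, and $\sum_i\mu_i=D$ with $\mu_i\in\{1,1+z_i\}$. This gives a subset with sum $Z$, a contradiction.

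Hence $L\ge2D+1$, and $x_g\le\hat x_g(2D+1)=Y/2$. The chain $H$ carries at most 2 in total, so $x_h\ge Y/2-1\ge1$. The cost is therefore at least $M>Y(2D+1)r$. The costs in the two cases differ by a factor greater than $Y$, which is arbitrary.

(ii) Use the construction with $\bar\alpha=0$ and $Y\ge1/\varepsilon$, so that $r=Y+1$.

If a subset sums to $Z$, then $C^\star(0)\le Dr$. Any cheaper equilibrium has $L<D$, so all its followers cross $H$. This requires $(1-\alpha)r\le1$, and hence $\alpha^\star\ge1-1/r\ge1-\varepsilon$.

Otherwise $C^\star(0)\ge M$. At rate $1/r$, send the compliant unit through $H$ with $\mu_i=1+z_i$ for all $i$, and send the followers along $g$. This is an equilibrium because $\sum_i(1+z_i)\ge D$. Its cost is $YD+\sum_i(1+z_i)<M$, so $\alpha^\star\le1/r\le\varepsilon$. ∎

## VII. Numerical examples

All three examples have demand $r=10$.

*Partially informed followers.* Take three parallel links with free-flow latencies $(1,2,3)$ and capacities $(4,10,10)$. Let $p_{\{1,2,3\}}=4/5$ and $p_{\{3\}}=1/5$. Then $A_2=\{3\}$, while $A_1=\{1,2,3\}$ for $u>5$ and $A_1=\{2,3\}$ for $u\le5$. Formula (4) gives $C^\star(\alpha)=22-2\alpha$ on $[0,1/2)$ and $C^\star(\alpha)=18-2\alpha$ on $[1/2,1)$. The slope comes from redirecting uninformed players, and the jump comes from clearing the queue on link 1.

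*A three-link network.* Place the route $P=(b,e)$ in parallel with a link $g$. Use the parameters (8), $a_b=a_e=1$, $a_g=6$ and fully informed followers. The flow $y$ on $P$ lies in $[2,4]$.

For $\alpha<0.6$, some followers use $g$, which forces $b$ to be congested. If followers also use $P$, the cost is at least 140, the cost of the Nash equilibrium with $y=4$. Otherwise $y\le10\alpha$, and the least cost for a given $y$ is $156-16y$. For $\alpha\ge0.6$, the system optimum is an equilibrium. Thus:

| α | $[0,0.2)$ | $[0.2,0.4]$ | $(0.4,0.6)$ | $[0.6,1)$ |
|---|---|---|---|---|
| $C^\star(\alpha)$ | $140$ | $156-160\alpha$ | $92$ | $44$ |

The step property therefore already fails for triangular latencies.

*The Braess-free assumption.* Add to the previous network a triangular link $h$ from $o$ to $d$, with $a_h=1$ and $\hat x_h(L)=1/(L+1)$. In a Nash equilibrium $g$ is used, so $L\ge6$ and $x_h=1/(L+1)\le1/7$. Then $y\ge13/7$, and the delay on $e$ is less than 4. Hence $b$ is congested, $L\ge14$, and $g$ is congested too. It follows that

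$$\frac{96}{L+10}+\frac{192}{L+18}+\frac1{L+1}\le10,$$

and equality gives a Nash equilibrium. The inequality forces $L>14.15$, so $C^\star(0)>141.5$.

Now let a vanishing compliant flow congest $h$, while the followers use the other two routes. The cost tends to $140+1=141$. Thus $\alpha^\star=0$ on this series-parallel network, and the Braess-free assumption in Theorem 3 cannot be dropped.

## VIII. Discussion and concluding remarks

On chains, the non-compliant first principle remains optimal whatever the followers know, provided that the leader can use every link. The reason is that one equilibrium minimizes all link latencies at once. Partial information adds affine pieces to the cost, and raises the largest possible number of jumps on $N$ parallel links from $N-1$ to $\binom N2$.

For fully informed followers, Theorems 2–4 answer the topological question of [7] on acyclic two-terminal networks. The step property holds exactly on chains, and positivity of the threshold on Braess-free instances holds exactly on series-parallel networks. Unless P = NP, no polynomial-time analogue of the NCF construction produces optimal equilibria on all series-parallel networks.

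These results concern the static model, in which the states of adjacent links are not coupled and a congested link may carry only compliant flow. The proof of Theorem 2 uses this freedom. We do not know how the classification changes under supply and demand constraints such as those of [15]. The second question of [7], on which equilibria can be reached dynamically, is not addressed here.

## References

[1] D. Acemoglu, A. Makhdoumi, A. Malekian, and A. Ozdaglar. Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*, 66(4), 2018.

[2] L. M. Ausubel. An efficient dynamic auction for heterogeneous commodities. *American Economic Review*, 96(3), 2006.

[3] E. Bıyık, D. A. Lazar, R. Pedarsani, and D. Sadigh. Altruistic autonomy: Beating congestion on shared roads. arXiv:1810.11978.

[4] G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. *Journal of Political Economy*, 94(4), 1986.

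[5] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 10, 1965.

[6] K. Eickhoff, S. T. McCormick, B. Peis, N. Rieken, and L. Vargas Koch. A flow-based ascending auction to compute buyer-optimal Walrasian prices. arXiv:2304.14262.

[7] Y. Jebbari, W. Krichene, J. D. Reilly, and A. M. Bayen. Stackelberg thresholds on parallel networks with horizontal queues. In *52nd IEEE Conference on Decision and Control*, 2013.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

[9] W. Krichene, J. D. Reilly, S. Amin, and A. M. Bayen. Stackelberg routing on parallel networks with horizontal queues. *IEEE Transactions on Automatic Control*, 59(3), 2014.

[10] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canadian Journal of Mathematics*, 10, 1958.

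[11] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 57(2), 2006.

[12] T. Roughgarden. Stackelberg scheduling strategies. *SIAM Journal on Computing*, 33(2), 2004.

[13] Y. Sharma and D. P. Williamson. Stackelberg thresholds in network routing games or the value of altruism. *Games and Economic Behavior*, 67(1), 2009.

[14] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2), 1978.

[15] T. Toso, P. Frasca, and A. Y. Kibangou. Selfish routing on transportation networks with supply and demand constraints. arXiv:2412.20449.

[16] J. Valdes, R. E. Tarjan, and E. L. Lawler. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11(2), 1982.
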